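# A short proof of the optimality of (s, S, p) policies for ambiguity and risk averse inventory and pricing models

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies the stationary inventory and pricing model of Chen and Sun. The model has a fixed ordering cost, bounded nonnegative demand that is linear in the price, a convex and coercive holding and backlogging cost, exponential utility, and period-by-period ambiguity. We give a short proof of their theorem that a stationary $(s,S,p)$ policy is optimal under the discounted and long run average criteria. The policy structure follows from a one-period comparison, with no use of symmetric $k$-concavity. For the average criterion, the main text keeps their assumption that demand is bounded away from zero, and an appendix removes it.

## 1 Introduction

An inventory planner may care about the variability of her profit, and she may distrust her estimate of the demand distribution. Chen and Sun (2009) combine these two concerns in a joint inventory and pricing model with a fixed ordering cost. Their main result is that a stationary $(s,S,p)$ policy is optimal over an infinite horizon, as it is in the risk neutral model of Chen and Simchi-Levi (2004b).

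In this paper we give a simpler proof. The proof of Chen and Sun, the only one we know of, builds a family of functions indexed by a trial reorder point and establishes six properties of this family. It then calibrates the reorder point, derives six further properties, and proves symmetric $k$-concavity by induction. We replace these steps by a direct argument, valid for both criteria, which shows that the Bellman equation itself forces the $(s,S)$ structure. Solutions of that equation come from a contraction and from letting the discount factor tend to one.

The obstacle to a direct argument is that the certainty equivalent is not additive, so current profit and future value cannot be compared separately. For this reason Chen and Sun (2009, Appendix H) leave open whether the risk neutral approach of Huh and Janakiraman (2008) can be adapted to their model. We adapt it by splitting the future value into two shares. One share is bounded below by a constant, which passes through the certainty equivalent. The other is bounded below for each realization of demand. Concavity then does the work of additivity.

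This splitting is our contribution, and the other ingredients have earlier sources.

- Inequality (4) and the bound on order-up-to levels go back to Veinott (1966).
- Interpolating two decisions and comparing their ending inventories is the idea of Huh and Janakiraman (2008).
- The description of the reorder point through the single period profit appears in Zheng (1991), Chen and Simchi-Levi (2004b) and Chen and Sun (2009).
- The vanishing discount method is standard. See Schäl (1993) and, for risk neutral inventory models, Feinberg and Liang (2017).

Section 2 states the model, and Section 3 proves the theorem. Appendix A derives the discounted recursion from the utility model, and Appendix B treats demand that can vanish. No result of Chen and Sun is used.

## 2 Model formulations

In this section we describe the system, the finite horizon recursion and the two infinite horizon criteria.

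### 2.1 Joint inventory and pricing system

In each period the planner observes the inventory level $x$, raises it to $y\ge x$, and sets a price $p\in\mathcal P=[\underline p,\bar p]$. Ordering costs $k\delta(y-x)+c(y-x)$, where $k\ge0$, $\delta(0)=0$ and $\delta(z)=1$ for $z>0$. A random demand $D(p)$ then arrives, and shortages are backlogged. The next inventory level is $y-D(p)$, and it incurs the cost $h(y-D(p))$. Terminal inventory is valued at $c$ per unit.

For a discount factor $\gamma\in(0,1]$, the modified holding cost and single period profit are
$$\hat h(x)=(1-\gamma)cx+h(x),\qquad P(y,p)=(p-c)D(p)-\hat h(y-D(p)).$$

**Assumption 2.1** *(a) $D(p)=\tilde\beta-\tilde\alpha p$ with $\tilde\alpha,\tilde\beta\ge0$ random, and $0\le D(p)\le\Xi$ for a constant $\Xi$, all $p\in\mathcal P$ and all realizations.*

*(b) $\hat h:\mathbb R\to\mathbb R$ is convex, and $\hat h(x)\to\infty$ as $|x|\to\infty$.*

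This assumption is in force throughout. It makes $P$ jointly concave in $(y,p)$ for every realization. Because demand is bounded, the limit in (b) is equivalent to Chen and Sun's assumption that the function $Q$ of Section 3.1 tends to $-\infty$.

### 2.2 Finite horizon risk and ambiguity averse model

In each period an adversary picks the distribution of $(\tilde\alpha,\tilde\beta)$ from a nonempty set $\Theta$. For a risk tolerance $R>0$, the general certainty equivalent of a bounded function $X$ of $(\tilde\alpha,\tilde\beta)$ is
$$\mathcal G^R[X]=\inf_{f\in\Theta}\,-R\ln\mathbf E_f\,e^{-X/R}.$$
With $t$ periods remaining, the optimal value is given by $G_0=0$ and
$$G_t(x)=\max_{y\ge x,\ p\in\mathcal P}\ -k\delta(y-x)+\mathcal G^{R_t}\big[P(y,p)+\gamma G_{t-1}(y-D(p))\big].\tag{1}$$

The value $G^\pi_t$ of a policy $\pi$, which may depend on the history, is defined by the same recursion with the decisions of $\pi$ in place of the maximum. Since $\mathcal G^R$ is monotone, $G_t^\pi\le G_t$. (If a policy's value is not measurable, read $\mathbf E_f$ as an outer expectation. We apply only Lemma 1(a) below to such functions, and it remains valid.)

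### 2.3 Infinite planning horizon

The two criteria are those under which Chen and Sun (2009, Theorems 3.3 and 3.4) establish optimality.

- *Discounted criterion.* Here $\gamma<1$ and $R_t=(1-\gamma^{t+1})R$, where $R=\rho/(1-\gamma)$ and $\rho>0$ is the risk tolerance for consumption. A policy $\pi$ is optimal if $G_t^\pi(x)$ and $G_t(x)$ have the same finite limit for every $x$.
- *Long run average criterion.* Here $\gamma=1$ and $R_t=R$ is constant. A policy $\pi$ is optimal if $G_t^\pi(x)/t$ and $G_t(x)/t$ have the same finite limit for every $x$.

A *stationary $(s,S,p)$ policy* orders up to $S$ if $x<s$ and orders nothing otherwise. Its price is a fixed Borel function of the inventory level after ordering.

We need three properties of $\mathcal G=\mathcal G^R$.

**Lemma 1** *(a)* Monotonicity and translation: *If $X\le Y+a$ for a constant $a$, then $\mathcal G[X]\le\mathcal G[Y]+a$. Hence $\mathcal G[X+a]=\mathcal G[X]+a$ and $|\mathcal G[X]-\mathcal G[Y]|\le\sup|X-Y|$.*

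*(b)* Concavity: *$\mathcal G[(1-\mu)X+\mu Y]\ge(1-\mu)\mathcal G[X]+\mu\mathcal G[Y]$ for $\mu\in[0,1]$.*

*(c)* Dependence on $R$: *If $|X|\le M$ and $0<r\le1$, then $0\le\mathcal G^R[X]-\mathcal G^{rR}[X]\le2(1-r)M$.*

**Proof.** For a single distribution, (a) is immediate, (b) is Hölder's inequality, and the first inequality in (c) is Jensen's. All three survive the infimum over $\Theta$. Finally, by (a) and $\mathcal G[0]=0$,
$$\mathcal G^{rR}[X]=r\,\mathcal G^R[X/r]\ge r\,\mathcal G^R[X]-(1-r)M\ge\mathcal G^R[X]-2(1-r)M.\qquad\blacksquare$$

## 3 Structural policies for infinite horizon models

**Theorem 3.1** *Under Assumption 2.1, the discounted model and the long run average model each have an optimal stationary $(s,S,p)$ policy.*

We first derive the policy from the Bellman equation and then treat the two criteria in turn. Chen and Sun's proof assumes throughout that
$$D(p)\ge\eta>0\quad\text{for all }p\in\mathcal P\text{ and all realizations.}\tag{2}$$
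We use (2) only once, in Section 3.3, and Appendix B covers the case in which it fails.

### 3.1 Bellman equation

In this subsection $R>0$, $\gamma\in(0,1]$ and the function $\hat h$ are fixed, and no relation among them is needed. Define
$$Hv(y)=\max_{p\in\mathcal P}\mathcal G\big[P(y,p)+\gamma v(y-D(p))\big],\qquad Q(y)=\max_{p\in\mathcal P}\mathcal G[P(y,p)],$$
$$Tv(x)=\max\Big\{Hv(x),\ \max_{y\ge x}Hv(y)-k\Big\}.$$
Thus $T$ performs one step of (1) with risk tolerance $R$, and the Bellman equation is
$$\phi+\lambda=T\phi.\tag{3}$$

Let $\mathcal V$ be the set of continuous functions $v:\mathbb R\to\mathbb R$ that are bounded above and satisfy
$$v(x)\ge v(y)-k\quad\text{whenever }x\le y.\tag{4}$$
By (4), $\|v\|_b=\sup_{x\le b}|v(x)|$ is finite for every $b$, and $\mathcal V$ is complete under this family of seminorms.

**Lemma 2** *(a) For $v\in\mathcal V$, the function $Hv$ is continuous, tends to $-\infty$ as $|y|\to\infty$, and is attained by a Borel price function. Moreover, $Tv\in\mathcal V$.*

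*(b) There is a constant $B$ such that $\|Tv-Tw\|_b\le\gamma\|v-w\|_b$ for all $v,w\in\mathcal V$ and $b\ge B$.*

*(c) If $\gamma<1$, then $T^t0$ converges in every $\|\cdot\|_b$ to some $G\in\mathcal V$ with $TG=G$.*

**Proof.** (a) Demand is bounded, and $\tilde\alpha(\bar p-\underline p)\le\Xi$. So $P(y,p)+\gamma v(y-D(p))$ is continuous in $(y,p)$, uniformly over realizations, and its certainty equivalent is continuous by Lemma 1(a). Hence $Hv$ is continuous, and the largest maximizing price is upper semicontinuous, thus Borel. Assumption 2.1 gives $Hv\le Q+\gamma\sup v\to-\infty$. It follows that $Tv$ is continuous and bounded above. For $x\le y$ we have $Tv(y)\le\max_{z\ge y}Hv(z)\le Tv(x)+k$, which is (4).

(b) Choose $x_0$ so that $x_0-\Xi$ minimizes $\hat h$, and choose $B\ge x_0$ with $\hat h(B-\Xi)\ge\hat h(x_0-\Xi)+k$. For $x_0\le x\le y$, convexity gives
$$P(x,p)-P(y,p)\ge\hat h(y-\Xi)-\hat h(x-\Xi)\ge0.$$
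Using the same price at $x$ and at $y$, and applying (4), we obtain
$$Hv(x)\ge Hv(y)-k+\hat h(y-\Xi)-\hat h(x-\Xi).$$
So from $x\ge x_0$ it is optimal not to order, and from $x<x_0$ the level $x_0$ is at least as good as any $y\ge B$. For $x\le b$, only levels $y\le b$ therefore matter in $Tv(x)$ and $Tw(x)$. Since $D\ge0$, the claim follows from Lemma 1(a).

(c) By (b), the iterates are Cauchy in every $\|\cdot\|_b$ and their limit is a fixed point. ∎

If $(\phi,\lambda)$ solves (3), so does $(\phi+a,\lambda-(1-\gamma)a)$ for any constant $a$. This change adds $a$ to the function
$$W=H\phi-\lambda$$
and leaves all maximizing decisions unchanged. We may thus assume that $\max W=k$, and we then call the solution *normalized*. The next result is the core of the proof.

**Theorem 3.2** *Let $(\phi,\lambda)\in\mathcal V\times\mathbb R$ be a normalized solution of (3), and let $S$ maximize $W$. Then $Q(S)\ge\lambda$, so that $s=\min\{x:Q(x)\ge\lambda\}$ exists and $s\le S$. Furthermore,*

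*(a) $W(x)<0$ for $x<s$;*

*(b) $W(x)\ge W(y)-k$ for $s\le x<y$.*

*Consequently $\phi=0$ on $(-\infty,s)$ and $\phi=W$ on $[s,\infty)$. The $(s,S,p)$ policy whose price attains $H\phi$ attains the maximum in (3).*

**Proof.** Equation (3) reads $\phi(x)=\max\{W(x),\max_{y\ge x}W(y)-k\}$. Since $\max W=W(S)=k$,
$$W\le\phi\le k\ \text{ on }\mathbb R,\qquad\phi=\max\{W,0\}\ \text{ on }(-\infty,S].\tag{5}$$
In particular $k=W(S)\le Q(S)-\lambda+\gamma k$, so $Q(S)\ge\lambda$.

(a) Fix $x<s$. Let $m=\sup_{z\le x}\phi(z)\in[0,k]$ and $q=\max_{z\le x}Q(z)-\lambda<0$. Because $D\ge0$, we have $W(z)\le q+m$ for all $z\le x$. Then (5) gives $m\le\max\{q+m,0\}$, which forces $m=0$. Hence $W(x)\le q<0$.

(b) Write $x=(1-\mu)s+\mu y$ with $\mu\in[0,1]$, and put $a=W(y)-k\le0$. Let $p_0$ attain $Q(s)$, let $p_1$ attain $H\phi(y)$, and use the price $p=(1-\mu)p_0+\mu p_1$ at $x$. Consider the ending inventories $z=x-D(p)$ and $z_1=y-D(p_1)$. For every realization,
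$$\phi(z)\ge a\qquad\text{and}\qquad\phi(z)\ge\phi(z_1)-k.\tag{6}$$
The first bound holds because $z\le y$, so that $\phi(z)\ge\phi(y)-k\ge a$ by (4) and (5). For the second, linearity of demand gives
$$z=(1-\mu)(s-D(p_0))+\mu z_1\le\max\{s,z_1\}.$$
If $z\le z_1$, apply (4). If $z\le s$, then $\phi(z)\ge0\ge\phi(z_1)-k$ by (5).

Now give the two bounds in (6) the weights $1-\mu$ and $\mu$. Together with the concavity of $P$, this yields
$$P(x,p)+\gamma\phi(z)\ \ge\ (1-\mu)\big[P(s,p_0)+\gamma a\big]+\mu\big[P(y,p_1)+\gamma\phi(z_1)-\gamma k\big].$$
Apply $\mathcal G$, use Lemma 1(a) and (b), and subtract $\lambda$:
$$W(x)\ \ge\ (1-\mu)\big[Q(s)-\lambda+\gamma a\big]+\mu\big[W(y)-\gamma k\big].$$
Both brackets are at least $a$, since $Q(s)\ge\lambda$, $a\le0$ and $\gamma\le1$. This proves (b).

By (a), ordering up to $S$ is best when $x<s$. By (b), not ordering is best when $x\ge s$. ∎

For a stationary $(s,S,p)$ policy $\pi$, let $T^\pi$ be the operator $T$ with the decisions of $\pi$ in place of the maxima. Under $\pi$, an inventory level at most $b\ge S$ stays at most $b$. Hence Lemma 1(a) gives
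$$\|T^\pi v-T^\pi w\|_b\le\gamma\|v-w\|_b\quad\text{for }b\ge S.\tag{7}$$

### 3.2 Discounted case

Let $G$ be the fixed point from Lemma 2(c). The pair $(G,0)$ solves (3), so after normalization Theorem 3.2 provides a stationary $(s,S,p)$ policy $\pi$ with $T^\pi G=G$.

**Theorem 3.3** *In the discounted model, $\lim_{t\to\infty}G_t^\pi(x)=\lim_{t\to\infty}G_t(x)=G(x)$ for every $x$.*

**Proof.** Since $R_t\le R$, Lemma 1(a) and (c) give $G_t^\pi\le G_t\le T^t0$, and $T^t0\to G$. It remains to show that $G_t^\pi\to G$.

Fix $b\ge S$ and let $e_t=\|G_t^\pi-G\|_b$. From any $x\le b$, the policy chooses a level $y\in[s,b]$. For such $y$, the quantity $|P(y,p)+\gamma G(y-D(p))|$ is bounded by a constant $M$. By (7), which holds for every risk tolerance, and by Lemma 1(c) with $r=1-\gamma^{t+1}$,
$$e_t\le\gamma e_{t-1}+2M\gamma^{t+1}.$$
Therefore $e_t\le\gamma^t(e_0+2Mt)\to0$. ∎

### 3.3 Long run average case

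From now on $T$ and $H$ are the operators with $\gamma=1$. Keep $P$ and $R$ fixed, and take auxiliary discount factors $\gamma_n<1$ that increase to $1$. Lemma 2(c) and Theorem 3.2 give normalized solutions of
$$\phi_n+\lambda_n=T(\gamma_n\phi_n),$$
with associated $W_n$, $s_n$ and $S_n$.

By (4) and (5), for every $y$,
$$\phi_n(y)\ge W_n(y)\ge Q(y)-\lambda_n+\gamma_n(\phi_n(y)-k).$$
Hence $Q(y)-\lambda_n\le(1-\gamma_n)\phi_n(y)+\gamma_nk\le k$. With $Q^*=\max Q$, we conclude that
$$Q^*-k\le\lambda_n\le Q^*,\qquad s_n,S_n\in\{x:Q(x)\ge Q^*-k\}.\tag{8}$$
The last set is compact. Let $\underline s$ be its least element.

**Theorem 3.4** *In the long run average model, suppose that (2) holds. Then (3) has a solution $(\phi,\lambda)\in\mathcal V\times\mathbb R$, and there is a stationary $(s,S,p)$ policy $\pi$ such that $\lim_{t\to\infty}G_t^\pi(x)/t=\lim_{t\to\infty}G_t(x)/t=\lambda$ for every $x$.*

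**Proof.** Fix $b>\underline s$, and let $L$ be a Lipschitz constant of $\hat h$ on $[\underline s-\Xi,b]$. Put $b_j=\min\{b,\underline s+j\eta\}$. We claim that every $\phi_n$ is $jL$-Lipschitz on $(-\infty,b_j]$.

For $j=0$ this holds because $\phi_n=0$ there. If it holds for $j$, then $W_n$ is $(j+1)L$-Lipschitz on $[\underline s,b_{j+1}]$ by Lemma 1(a), since $y\le b_{j+1}$ implies $y-D(p)\le b_j$. The continuous function $\phi_n$ equals $0$ to the left of $s_n\ge\underline s$ and equals $W_n$ to the right, so the claim holds for $j+1$.

Thus the $\phi_n$ vanish on $(-\infty,\underline s]$ and are uniformly Lipschitz on each $(-\infty,b]$. By (8), the Arzelà–Ascoli theorem and a diagonal argument, along a subsequence $\lambda_n\to\lambda$ and $\phi_n\to\phi\in\mathcal V$ in every $\|\cdot\|_b$. The functions $\gamma_n\phi_n\in\mathcal V$ have the same limit, so Lemma 2(b) gives $\phi+\lambda=T\phi$.

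Theorem 3.2 now provides a stationary $(s,S,p)$ policy $\pi$ with $T^\pi\phi=\phi+\lambda$. Hence $T^t\phi=(T^\pi)^t\phi=\phi+t\lambda$, whereas $G_t=T^t0$ and $G_t^\pi=(T^\pi)^t0$. For $b\ge\max\{B,S\}$, Lemma 2(b) and (7) yield
$$\|G_t-\phi-t\lambda\|_b\le\|\phi\|_b,\qquad\|G_t^\pi-\phi-t\lambda\|_b\le\|\phi\|_b.$$
Dividing by $t$ completes the proof. ∎

Theorems 3.3 and 3.4 prove Theorem 3.1 under the standing assumptions of Chen and Sun.

# Appendix

## A The consumption model

For completeness we derive the discounted recursion (1), following Smith (1998) and Chen et al. (2007). A planner with wealth $w$ observes demand, chooses her next wealth $w'$, and consumes
$$F=w-\gamma w'-k\delta(y-x)-c(y-x)+pD(p)-h(y-D(p)).$$
Her utility in that period is $-a_te^{-F/\rho}$ with $a_t>0$, and her terminal utility is $-a_0e^{-(w+cx)/\rho}$. We show by induction that her optimal worst case total utility is
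$$U_t(x,w)=-A_t\exp\{-(w+cx+G_t(x))/R_t\}$$
for constants $A_t>0$. This holds for $t=0$, since $R_0=\rho$.

Put $Z=w'+c(y-D(p))+G_{t-1}(y-D(p))$. Choosing $w'$ amounts to maximizing $-a_te^{-F/\rho}-A_{t-1}e^{-Z/R_{t-1}}$ subject to
$$F+\gamma Z=m:=w+cx-k\delta(y-x)+P(y,p)+\gamma G_{t-1}(y-D(p)).$$
Since $R_t=\rho+\gamma R_{t-1}$, the substitution $F=F'+m\rho/R_t$, $Z=Z'+mR_{t-1}/R_t$ turns the constraint into $F'+\gamma Z'=0$. So the maximum is $-A_te^{-m/R_t}$, with $A_t>0$ independent of $m$. Its worst case expectation is $-A_t\exp\{-\mathcal G^{R_t}[m]/R_t\}$, and maximizing over $(y,p)$ gives (1). The same computation applies to a fixed policy.

## B Demand that can vanish

A footnote in Chen and Sun (2009) states, without proof, that (2) can be weakened to a condition on the probability of zero demand. Section 3.2 needs no such condition. We now show that the average case needs none either, although the optimal average may then depend on the initial inventory.

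Recall that (8) did not use (2). Pass to a subsequence along which $(\lambda_n,s_n,S_n)\to(\lambda,s,S)$. Let $\bar D=D(\underline p)$, the largest of the demands $D(p)$, and define
$$\ell=\lim_{C\to\infty}\mathcal G[C\bar D]\in[0,\infty],\qquad h_+(x)=\min_{y\ge x}h(y),\qquad g(x)=\min\{\lambda,\ \ell-h_+(x)\}.$$
The limit is nondecreasing in $C$. The function $h_+$ is convex and nondecreasing.

**Theorem B.1** *In the long run average model under Assumption 2.1, there is a stationary $(s,S,p)$ policy $\pi$ such that $\lim_{t\to\infty}G_t^\pi(x)/t=\lim_{t\to\infty}G_t(x)/t=g(x)$ for every $x$.*

**Proof.** *Upper bound.* Since $\phi_n\le\gamma_n\phi_n+(1-\gamma_n)k$, we have $T\phi_n\le\phi_n+\lambda_n+(1-\gamma_n)k$. For $b\ge\max\{x,B\}$, Lemma 2(b) then gives
$$G_t(x)\le t(\lambda_n+(1-\gamma_n)k)+2\|\phi_n\|_b.$$
Hence $\limsup_tG_t(x)/t\le\lambda$.

If $\ell<\infty$, we also have $G_t\le t(\ell-h_+)$ by induction. Indeed, for $y\ge x$ and a constant $C$ depending only on $t$ and $x$,
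$$\begin{aligned}P(y,p)+G_{t-1}(y-D(p))&\le(p-c)D(p)+(t-1)\ell-t\,h_+(x-D(p))\\&\le(t-1)\ell-t\,h_+(x)+C\bar D,\end{aligned}$$
and $\mathcal G[C\bar D]\le\ell$. Thus $\limsup_tG_t(x)/t\le g(x)$.

*The policy.* As in the optimality inequality method (Schäl 1993; Feinberg and Liang 2017, Section 4), put $\phi_n^+=\max\{\phi_n,0\}$ and
$$u(x)=\lim_{j\to\infty}\sup\{\phi_n^+(x'):n\ge j,\ |x'-x|<1/j\}.$$
This function is upper semicontinuous, with $0\le u\le k$, $u=0$ on $(-\infty,s)$ and $u(S)=k$.

Fatou's lemma, applied for each $f\in\Theta$, shows that uniformly bounded $X_j$ satisfy
$$\limsup_jX_j\le X\quad\Longrightarrow\quad\limsup_j\mathcal G[X_j]\le\mathcal G[X].\tag{9}$$
So $J(y,p)=\mathcal G[P(y,p)+u(y-D(p))]$ is upper semicontinuous. An upper semicontinuous function on $\mathbb R\times\mathcal P$, with $\mathcal P$ compact, has a Borel maximizer $p^*(y)$ (Bertsekas and Shreve 1978, Proposition 7.33). Let $\pi$ be the $(s,S)$ policy that charges $p^*(y)$ for $y\le S$ and $\underline p$ for $y>S$.

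For $y\in[s,S]$, choose $n_j\to\infty$ and $y_j\to y$ with $\phi_{n_j}^+(y_j)\to u(y)$. Take a subsequence along which the prices attaining $W_{n_j}(y_j)$ converge. Since $\phi_n^+\le\max\{W_n,0\}$ and $\gamma_n\phi_n\le\phi_n^+$, property (9) gives
$$u(y)\le\max\{J(y,p^*(y))-\lambda,\ 0\}.$$
The function $Q$ is concave by Lemma 1 and the joint concavity of $P$, and $Q(s),Q(S)\ge\lambda$ by continuity. Therefore $J(y,p^*(y))\ge Q(y)\ge\lambda$, and so $u(y)+\lambda\le J(y,p^*(y))$. Combining this with $u(S)=k$ and $u=0$ below $s$, we obtain
$$T^\pi u\ge u+\lambda\quad\text{on }(-\infty,S].\tag{10}$$

*Lower bound.* Fix $x$ and $g'<g(x)$, and let $b=\max\{x,S\}$. There is a constant $C_0$ with $|P(z,p)+h(z)|\le C_0\bar D$ for all $z\in[S,b]$ and $p\in\mathcal P$. In particular, $\lambda\le Q(S)\le\ell-h(S)$.

For $C>C_0$, define $v=u$ on $(-\infty,S]$ and $v(z)=-C(z-S+\Xi)$ for $z>S$. For $S<z\le b$ we have $v(z-\bar D)-v(z)\ge C\bar D$, whether or not $z-\bar D$ exceeds $S$. Convexity also gives $h(z)\le\max\{h(S),h_+(x)\}$. Hence
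$$T^\pi v(z)-v(z)\ge\mathcal G[(C-C_0)\bar D]-\max\{h(S),h_+(x)\}.$$
As $C\to\infty$, the right side tends to a limit that is at least $g(x)$. For large $C$, this and (10) give $T^\pi v\ge v+g'$ on $(-\infty,b]$. Iterating and using (7), we get $G_t^\pi(x)\ge tg'-2\|v\|_b$. Thus $\liminf_tG_t^\pi(x)/t\ge g(x)$, and $G_t^\pi\le G_t$ finishes the proof. ∎

This completes the proof of Theorem 3.1 without (2).

The dependence on $x$ does occur. If the price is fixed and demand is $0$ or $1$ with equal probabilities, then $\ell=R\ln2$, so $g(x)\to-\infty$ as $x\to\infty$. In this example (3) has no solution in $\mathcal V$, since a solution would make the optimal average constant. This is why the appendix works with inequalities. Similar behavior is known in general risk sensitive control; see Jaśkiewicz (2007).
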